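\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Qex}{Q_{\mathrm{ex}}}
\newcommand{\es}{\mathfrak{S}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Exact Stationary Codes for Quantum Channels: Coding Theorems and Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transmission of quantum information with error exactly zero, by codes that act on a doubly infinite sequence of channel uses and commute with a shift. For classical information such codes reach Shannon's capacity, by a theorem of Kieffer. For quantum information they define a different capacity $\Qex$. We first prove a direct coding theorem and a converse for every finite-dimensional memoryless channel. The two bounds agree when the products $M_i^*M_j$ of the Kraus operators commute or span all matrices; in general the value of $\Qex$ remains open. A channel from a qubit to a qubit has $\Qex=1$ if it is unitary, $\Qex=\frac12(1-h_2(p))$ if it is unitarily equivalent to a phase flip with probability $0<p<1$, and $\Qex=0$ otherwise. Thus phase noise, which admits no zero-error quantum block code, can be corrected perfectly at all rates below half of its quantum capacity and at no rate above. Next we achieve all rates below $\frac12(1-h)$ for every stationary ergodic phase-flip process of entropy rate $h$. This is optimal if the law of the process is quasi-invariant under finitely many flips. Finally, every ergodic quantum source with entropy rate below $\Qex$ of a memoryless channel can be sent over that channel with zero error by a stationary code.
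\end{abstract}

\section{Introduction}

A block coding theorem makes the error small, and it needs a new encoder for each new accuracy. Ergodic theory offers a stronger kind of statement. Gray, Ornstein and Dobrushin \cite{god} for Bernoulli sources, and Kieffer \cite{kieffer} for all ergodic sources, proved that a classical source can be sent with error probability \emph{zero} over a large class of ergodic channels whenever its entropy rate is below the capacity. Encoder and decoder are shift-commuting maps of doubly infinite sequences. One encoding then serves for all accuracies: the receiver recovers any symbol as reliably as he wishes by reading more of the output. The noiseless case is Krieger's generator theorem \cite{krieger}.

Bjelakovi\'c and Boche \cite{bb} carried the block coding part of the theory of ergodic channels over to classical-quantum channels. They treat a stationary quantum channel as a shift-commuting completely positive map between quasi-local algebras. In that language an encoder can be an object of the same type as the channel, and Kieffer's question makes sense for quantum information. At which rates can a fixed stationary encoder protect qubits perfectly? We show that the answer is neither the quantum capacity $Q$ nor the zero-error capacity of block codes.

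\subsection{Overview and Outline}

Section \ref{sec:codes} defines exact codes and their capacity $\Qex$. Let $\mathcal N$ be a memoryless channel with input $A$, output $B$ and environment $E$. Call a state $\rho_{RA^n}$, pure or mixed, \emph{secret} if the resulting state of $RE^n$ is exactly a product. Put
\begin{equation}\label{eq:bounds}
\underline Q(\mathcal N):=\sup\frac{S(B^n)-S(E^n)-S(A^n|R)}{2n},\qquad
\overline Q(\mathcal N):=\sup\frac{I(R\rangle B^n)}{n}.
\end{equation}
Both suprema run over all $n$ and all secret states with finite-dimensional $R$. After preparations in Section \ref{sec:masked}, we prove in Section \ref{sec:coding} that
\[\underline Q(\mathcal N)\le\Qex(\mathcal N)\le\overline Q(\mathcal N).\]
The direct part is the main work. A classical sender can keep a copy of the message and later send parity checks of it, which a quantum sender cannot do. We use instead a noisy encoder which hides the message perfectly from the environment. The sender keeps the system that purifies this encoder, and transmits ever smaller parts of it on ever larger scales. Nothing that was sent on one scale is changed on the next.

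The converse gives $\Qex=0$ whenever the state of the environment determines the input state. In Section \ref{sec:deph} we show that the bounds also meet for all generalized dephasing channels, and we determine $\Qex$ for every channel from a qubit to a qubit. We do not have a formula for $\Qex$ that covers all channels. Section \ref{sec:ergodic} treats stationary ergodic phase noise, and Section \ref{sec:sources} treats ergodic sources.

Our codes use no shared randomness, shared entanglement or feedback. They are not causal, and we give no bound on the decoding delay.

\subsection{Related Work}

Block coding theorems with vanishing error are known for memoryless channels \cite{devetak}, for forgetful channels \cite{kw-memory}, and for ergodic quantum sources \cite{bs}. Zero-error block codes are described by the Knill--Laflamme conditions \cite{kl}. They depend only on the operator space studied in \cite{dsw}, which we call the error space. Fixed encoders with improving decoders also appear in classical anytime coding \cite{sahai}. We know of no earlier quantum version of Kieffer's theorem.

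Several ingredients have precedents. Sparse parity checks on increasing scales are familiar from classical ergodic theory, see \cite{ow}. That a mixed ancilla can hide a qubit from two completely dephasing channels was observed by Jochym-O'Connor, Kribs, Laflamme and Plosker \cite{jklp}. Making noncommuting checks commute with the help of ancillas is the idea of \cite{bdh}, and Fujiwara \cite{fujiwara} used ancillas that suffer only phase errors. The first step of our converse is a no-cloning argument; a related obstruction for quantum convolutional codes is in \cite{pto}. The classical analogue of our secrecy constraint is called perfect privacy \cite{rg}.

\subsection{Notation}

All single systems are finite-dimensional. Logarithms are to base $2$, and $h_2$ is the binary entropy. We write $S$ for the von Neumann entropy, $S(\cdot\|\cdot)$ for the relative entropy, $I(R:B)$ for the mutual information, and $I(R\rangle B):=S(B)-S(RB)$. The matrix algebras of the systems $A,B,C$ are $\mathcal A,\mathcal B,\mathcal C$. The quasi-local algebra of a chain is $\mathcal A^{\zz}$, its local algebras are $\mathcal A^\Lambda$, and $T$ is the shift.

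Channels between finite systems act on states. Channels between chains are unital completely positive (u.c.p.) maps acting on observables. A \emph{register} $F$ is a system of $|F|$ qubits, and $\tau_F$ is its maximally mixed state. A channel is \emph{decodable with error} $\eps$ if, followed by a suitable channel, it is within $\eps$ of the identity in the diamond norm.

\section{Exact Stationary Codes}\label{sec:codes}

Let $K:\mathcal B^{\zz}\to\mathcal A^{\zz}$ be a stationary channel, that is, a u.c.p. map with $KT=TK$. Let $C$ be a register of $k$ qubits. An \emph{encoder} of period $n$ and rate $k/n$ is a u.c.p. map $\mathcal E:\mathcal A^{\zz}\to\mathcal C^{\zz}$ with $\mathcal ET^n=T\mathcal E$. We refer to the successive groups of $n$ channel sites as \emph{frames}.

A classical stationary decoder is measurable but need not be continuous. Accordingly we let the decoder take values in the bidual $(\mathcal B^{\zz})^{**}$.

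\begin{lemma}\label{lem:exact}
For $\Theta:=\mathcal EK$ the following statements are equivalent.
\begin{enumerate}
\item There is a u.c.p. map $\mathcal D:\mathcal C^{\zz}\to(\mathcal B^{\zz})^{**}$ with $\mathcal DT=T^n\mathcal D$ and $\Theta^{**}(\mathcal D(c))=c$ for all $c\in\mathcal C^{\zz}$.
\item For every finite $\Lambda$ and $\eps>0$ there are a finite $\Lambda'$ and a u.c.p. map $\mathcal D':\mathcal C^\Lambda\to\mathcal B^{\Lambda'}$ with $\|\Theta(\mathcal D'(c))-c\|\le\eps\|c\|$ for all $c\in\mathcal C^\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
2) $\Rightarrow$ 1). Extend each $\mathcal D'$ to $\mathcal C^{\zz}$ by the trace-preserving conditional expectation onto $\mathcal C^\Lambda$. The u.c.p. maps into the bidual form a compact convex set in the point-weak$^*$ topology, and $\Theta^{**}$ is weak$^*$ continuous. Taking a cluster point shows that the compact convex set of u.c.p. right inverses is nonempty. The continuous affine map $\mathcal D\mapsto T^{-n}\mathcal DT$ preserves this set and so has a fixed point in it.

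1) $\Rightarrow$ 2). Completely positive maps on the matrix algebra $\mathcal C^\Lambda$ correspond to positive Choi matrices. By Kaplansky's theorem, the restriction of $\mathcal D$ is therefore a point-weak$^*$ limit of completely positive maps $\mathcal D_\alpha$ with local values. Then $\mathcal D_\alpha(\idn)\to\idn$ and $\Theta(\mathcal D_\alpha(c))\to c$ weakly. Convex combinations give convergence in norm. Conjugation by $\mathcal D_\alpha(\idn)^{-1/2}$ then makes the maps unital.
\end{proof}

An encoder with these properties is an \emph{exact code}. It transmits every state of the message chain without error, together with its correlations with any reference system. The \emph{exact capacity} $\Qex(K)$ is the supremum of the rates of exact codes.

\subsection{Block Hierarchies}\label{sec:hier}

Let $m_1,m_2,\ldots\ge2$ be integers, $N_1:=1$ and $N_{j+1}:=m_jN_j$. Let $\Omega:=\varprojlim\zz/N_j\zz$, with its Haar measure. Given $\omega\in\Omega$, a \emph{$j$-block} is an interval of $N_j$ frames whose first frame $i$ satisfies $\omega+i\equiv0\pmod{N_j}$. The sender chooses $\omega$ at random, which makes the encoder commute with the shift.

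To tell the receiver about $\omega$ we reserve one \emph{marker} site in each frame. Suppose that a binary measurement of the output gives the result $1$ with probabilities $p_0<p_1$ for two inputs $\rho_0,\rho_1$, independently at different sites. Such inputs exist for every non-constant memoryless channel. They also exist for every phase noise, which fixes diagonal states. The marker of frame $i$ is prepared in the state $(1-g)\rho_0+g\rho_1$, where
\[g=\sum\{2^{-j}:\ \omega+i\equiv0\!\!\pmod{N_j}\}.\]
We have $g\ge1-2^{-j}$ in the first frame of a $j$-block, and $g\le1-2^{1-j}$ in all other frames. The receiver measures many markers and selects the residue class modulo $N_j$ with the highest frequency of ones. By the law of large numbers he locates the $j$-blocks with arbitrarily small error probability, uniformly in $\omega$.

A \emph{layered family} consists of channels $\Phi_j$, $j\ge1$, from the message systems of a $j$-block to a set $O_j$ of its non-marker sites. We require that $O_{j+1}$ contains the sets $O_j$ of all $m_j$ sub-blocks, and that the marginal of $\Phi_{j+1}$ on their union is $\Phi_j^{\otimes m_j}$.

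\begin{lemma}\label{lem:layered}
A layered family defines an encoder $\mathcal E=\int\mathcal E_\omega\,d\omega$. For every $j$, the map $\mathcal E_\omega$ acts as the product of the channels $\Phi_j$ on the sets $O_j$, and it prepares the markers independently as above. If the channel is memoryless and non-constant, and $\Phi_j$ followed by the channel is decodable with error tending to $0$, then $\mathcal E$ is exact.
\end{lemma}

\begin{proof}
Let $\mathcal E_{\omega,j}$ apply $\Phi_j$ to each $j$-block, prepare the markers, and put every other site into a fixed state. For local $a$ the sequence $\mathcal E_{\omega,j}(a)$ is eventually constant, and each term is continuous in $\omega$. So the limit $\mathcal E_\omega$ is a u.c.p. map which is pointwise measurable in $\omega$. Its integral intertwines the shifts because the Haar measure is invariant. For large $j$ a finite set $\Lambda$ meets at most two $j$-blocks. The receiver locates and decodes them, which gives statement 2) of Lemma \ref{lem:exact}.
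\end{proof}

\subsection{Error Spaces and Examples}

Let $\mathcal N$ have Kraus operators $M_i$ and Stinespring isometry $V:A\to BE$. We write $\Qex(\mathcal N)$ for the exact capacity of its infinite tensor power. Its \emph{error space} is
\[\es:=\operatorname{span}\{M_i^*M_j\}=\{V^*(\idn_B\otimes o)V:\ o\text{ an operator on }E\}.\]
A state $\rho_{RA^n}$ is secret if and only if
\begin{equation}\label{eq:secret}
\tr_{A^n}[\rho\,(\idn\otimes s)]=\tr(\rho_{A^n}s)\,\rho_R\qquad\text{for all }s\in\es^{\otimes n}.
\end{equation}

\emph{Example 1.} We have $\es=\mathcal A$ for depolarizing, erasure and amplitude damping channels with nonzero noise. The same holds for the open dense set of channels with invertible Choi matrix.

\emph{Example 2.} For the phase flip $\rho\mapsto(1-p)\rho+pZ\rho Z$ with $0<p<1$, the space $\es$ is the diagonal algebra. A zero-error block code with projection $P$ would satisfy $P\proj xP\in\mathbb CP$ for all basis vectors $|x\rangle$. This forces $P$ to have rank one.

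\section{Results on Masked Codes}\label{sec:masked}

We use three known facts.
\begin{enumerate}
\item[(F1)] \emph{Continuity of dilations} \cite{ksw}. Let two channels be at diamond distance at most $\eps$, and fix a Stinespring isometry of the first. After enlarging the dilation space, the second has a Stinespring isometry within $\sqrt\eps$ of it in operator norm. In particular, a channel whose complement is within $\eps$ of a constant channel is decodable with error $2\sqrt\eps$.
\item[(F2)] \emph{Decoupling} \cite{adhw}. Let $\psi_{GH}$ be a state and $b>\frac12I(G:H)$. There are a constant $c$ and isometries $G^n\to FJL$ into registers with $|L|=\lceil bn\rceil$ and $|F|+|J|\le cn$, with the following property. The resulting state of $H^nFJ$ differs from $\psi_H^{\otimes n}\otimes\tau_F\otimes\proj0_J$ by $o(1)$ in trace norm. (The register $J$ receives the atypical part of $G^n$ in the compression that precedes the random unitary.)
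\item[(F3)] \emph{Quantum coding theorem} \cite{devetak,kw-tema}. Let $r$ be less than the coherent information of some input of a channel. Then its $m$-th tensor power is decodable with error $o(1)$ on an input subspace of $\lceil rm\rceil$ qubits. Moreover $Q(\mathcal N)=\sup_n\frac1n\max_{\rho_{A^n}}[S(B^n)-S(E^n)]$.
\end{enumerate}

Fix $\mathcal N$. A \emph{masked code} of length $n$ and \emph{leakage} $\eps>0$ is an isometry $W:C\to A^nFJL$, where $C,F,J,L$ are registers, such that $V^{\otimes n}W$ has two properties.
\begin{enumerate}
\item[(M1)] The induced channel $C\to E^n$ is constant, with output $\eta$ say.
\item[(M2)] The induced channel $C\to E^nFJ$ is within diamond distance $\eps$ of the constant channel with output $\kappa:=\eta\otimes\tau_F\otimes\proj0_J$.
\end{enumerate}
The sender keeps $F$, $J$ and the \emph{remainder} $L$. By (F1), the channel $C\to B^nL$ is decodable with error $2\sqrt\eps$. The \emph{decoding error} of $W$ refers instead to the channel $C\to B^n$.

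Restricting $W$ to a subspace preserves (M1) and (M2), and so does padding $L$ with pure qubits. Two masked codes can be \emph{composed} by using the remainder of the first as the message of the second. The result is a masked code whose remainder is that of the second code. Lengths, leakages and the sizes of $F$ and $J$ add. Indeed, (M1) holds because the output of a constant channel is independent of all other systems. For (M2), replace first the second and then the first channel by its constant approximation.

The next lemma makes the leakage arbitrarily small by acting only on systems which the sender has kept.

\begin{lemma}[Amplification]\label{lem:amp}
Let $W$ be a masked code with leakage $\eps$. For large $m$ there is an isometry on $(FJL)^m$ which turns $W^{\otimes m}$ into a masked code with registers $F',J',L'$ satisfying
\[|F'|+|J'|\le m(|F|+|J|),\qquad |L'|\le m\bigl(|L|+3+8\sqrt\eps\,(|F|+|J|)\bigr).\]
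Its leakage tends to $0$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Put $\theta:=\sqrt\eps$, $t:=\lceil4\theta m\rceil$ and $\hat W:=V^{\otimes n}W$. By (F1), after enlarging the space $B^nL$, we can write $\hat W=V_0+\Delta$. Here $\|\Delta\|\le\theta$, and the isometry $V_0$ has constant output $\kappa$ on $E^nFJ$. Define
\[\tilde W:=\sum_{U\subset\{1,\ldots,m\},\ \#U\le t}\Delta^{\otimes U}\otimes V_0^{\otimes U^c}.\]
Then
\[\|\hat W^{\otimes m}-\tilde W\|\le\sum_{\#U>t}\theta^{\#U}\le2^{-t}(1+2\theta)^m=:\zeta_m,\]
and $\zeta_m\to0$ because $4\ln2>2$.

On the range of $\tilde W$, the system $J^m$ is supported on basis vectors with at most $t$ nonzero entries. There are at most $2^{m+t|J|}$ of them. Choose an isometry $J^m\to J_1J'$, with $|J_1|=m+t|J|$ and $|J'|=m|J|$, which maps their span into $J_1\otimes|0\rangle$.

Next we factor $F^m=F_1F'$ by a Clifford unitary, with $|F_1|=\min\{m+2t|F|,\,m|F|\}$. We want each non-identity Pauli operator of $F'$ to act nontrivially on more than $2t$ of the original $m$ factors. There is nothing to prove if $F'$ is trivial. Otherwise, note that at most $2^m4^{2t|F|}$ Pauli operators act on at most $2t$ factors. A random Clifford unitary maps a given non-identity Pauli operator to one supported on $F'$ with probability less than $4^{-|F_1|}$. The union bound gives a suitable factorization.

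Let $P=\bigotimes_iP_i$ be a non-identity Pauli operator of $F'$, and let $o=\bigotimes_io_i$ act on $(E^n)^m$. Expand $\tilde W^*(o\otimes P)\tilde W$ into terms indexed by pairs $U,U'$. For each pair there is $i\notin U\cup U'$ with $P_i$ traceless. It contributes the factor $V_0^*(o_i\otimes P_i)V_0=\tr(\eta o_i)\tr(\tau_FP_i)\idn=0$. Hence $\tilde W^*(o\otimes P)\tilde W=0$.

So the output of $\rho\mapsto\tilde W\rho\tilde W^*$ on $E^{nm}F'J'$ equals its output on $E^{nm}$, tensored with $\tau_{F'}\otimes\proj0$. On both sides of this identity replace $\tilde W$ by $\hat W^{\otimes m}$, whose output on $E^{nm}$ is exactly $\eta^{\otimes m}$ by (M1). This proves (M2) with leakage $2\zeta_m(2+\zeta_m)$. The remainder $L':=L^mF_1J_1$ has the stated size for large $m$.
\end{proof}

\begin{lemma}[Supply of masked codes]\label{lem:supply}
Let $\rho_{RA}$ be secret and $0<q<\frac12[S(B)-S(E)-S(A|R)]$. There is a constant $c$ with the following property. For every $\gamma>0$ and all sufficiently large $k$ there is a masked code with
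\begin{equation}\label{eq:supply}
|C|=k,\qquad n\le(1+\gamma)k/q,\qquad |L|\le\gamma k,\qquad |F|+|J|\le cn,
\end{equation}
whose leakage and decoding error are at most $\gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We may assume that $\rho_R$ is invertible. Let $\psi_{RAG}$ purify $\rho_{RA}$, and let $\phi_{RR'}$ be a minimal purification of $\rho_R$. Then $\psi=W_0\phi$ for an isometry $W_0:R'\to AG$. Since $\phi$ has full Schmidt rank, secrecy says that the induced channel $R'\to E$ is constant. Secrecy and the purity of the state of $RBEG$ also give
\[S(R)-\tfrac12I(G:RE)=\tfrac12[S(B)-S(E)-S(A|R)].\]
So we can write $q=a-b$ with $a<S(R)$ and $b>\frac12I(G:RE)$.

Follow $W_0^{\otimes n}$ by the isometry from (F2) with $H=RE$, and call the result $W$. It satisfies (M1). On the input $\phi^{\otimes n}$, the state of $R^nE^nFJ$ is within $o(1)$ of $\rho_R^{\otimes n}\otimes\kappa$. By Uhlmann's theorem the latter state has a purification within $o(1)$ of $V^{\otimes n}W\phi^{\otimes n}$, if we enlarge $B^nL$. This purification has the form $V_0\phi^{\otimes n}$ for an isometry $V_0$ with constant output $\kappa$. For $\Delta:=V^{\otimes n}W-V_0$ we obtain
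\[\tr(\phi_{R'}^{\otimes n}\Delta^*\Delta)\le\lambda_n\]
with positive numbers $\lambda_n\to0$. The spectral subspace $\{\Delta^*\Delta\le2\lambda_n\}$ has probability at least $\frac12$. By the asymptotic equipartition property it holds at least $\lceil an\rceil$ qubits for large $n$. On this subspace (M2) holds with leakage $2\sqrt{2\lambda_n}$.

Thus for large $k$ there are masked codes with $k$ message qubits, length $\lceil k/a\rceil$, a remainder of $kb/a+O(1)$ qubits, and leakage $o(1)$.

\emph{Step 2.} Compose $r$ such codes, with $r$ fixed. The length is at most $\frac ka\sum_{i\ge0}(b/a)^i+O(1)=k/q+O(1)$. The remainder has $(b/a)^rk+O(1)$ qubits, and the leakage is $o(1)$. With $r$ large this proves everything except the bound on the decoding error.

\emph{Step 3.} Take a code from Step 2 with parameters $\gamma_0$, $k_0$ and length $n_0$. Feed it half of a maximally entangled state. The channel $C\to B^{n_0}L$ is decodable with error $2\sqrt{\gamma_0}$, and discarding $L$ lowers the coherent information by at most $2|L|$. By the Alicki--Fannes inequality \cite{af}, the channel $C\to B^{n_0}$ has coherent information greater than $(1-\gamma_1)k_0$. Here $\gamma_1\to0$ as $\gamma_0\to0$, uniformly in $k_0$.

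For large $k$ apply Lemma \ref{lem:amp} with $m:=\lceil k/((1-\gamma_1)k_0)\rceil$. This does not change the channel $C^m\to B^{n_0m}$. Restrict the code to a subspace of $k$ qubits given by (F3). Leakage and decoding error tend to $0$ as $k\to\infty$. The length is $mn_0$, and the remainder has at most $m(\gamma_0k_0+3+8c\sqrt{\gamma_0}\,n_0)$ qubits. So (\ref{eq:supply}) holds if $\gamma_0$ was chosen small and then $k_0$ large.
\end{proof}

\section{Coding Theorem for Memoryless Channels}\label{sec:coding}

\begin{theorem}[Coding theorem: direct part]\label{thm:direct}
Every finite-dimensional memoryless channel satisfies $\Qex(\mathcal N)\ge\underline Q(\mathcal N)$.
\end{theorem}

\begin{proof}
An exact code for a tensor power of $\mathcal N$ is an exact code for $\mathcal N$. So it suffices to show $\Qex\ge q$ for $q$ as in Lemma \ref{lem:supply}. By that lemma the channel is then not constant. All codes below satisfy $|F|+|J|\le cn$. For such a code with leakage $\eps$, put
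\[\beta(W):=|L|+3+8c\sqrt\eps\,n.\]

Fix $\gamma>0$. By Lemma \ref{lem:supply}, for large $k$ there is a masked code $W_1$ with $k$ message qubits, length $n_1\le(1+\gamma)k/q$ and $\beta(W_1)\le\gamma k/2$. We construct inductively numbers $m_j$ and masked codes $W_j$ with $kN_j$ message qubits such that
\begin{equation}\label{eq:induction}
\beta(W_j)\le2^{-j}\gamma kN_j.
\end{equation}

Given $W_j$, amplify $m$ copies of it by Lemma \ref{lem:amp}. By (\ref{eq:induction}) we can pad the new remainder to exactly $\lfloor2^{-j}\gamma kN_jm\rfloor$ qubits. Compose the amplified code with a code from Lemma \ref{lem:supply} for this number of qubits, and call the result $W_{j+1}$. For large $m$ the second code has length
\begin{equation}\label{eq:extra}
n_j'\le2^{1-j}\gamma kN_jm/q.
\end{equation}
We can choose it so that, as $m\to\infty$, its remainder is $o(m)$ and its leakage and decoding error are $o(1)$. Then $W_{j+1}$ has length $O(m)$, remainder $o(m)$ and leakage $o(1)$. Hence $\beta(W_{j+1})=o(m)$.

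The decoding error of $W_{j+1}$ is also $o(1)$. The receiver first decodes the second code, which gives him the remainder of the amplified code. From this remainder and the other outputs he recovers the message, by (F1). Choose $m=m_j$ so large that (\ref{eq:induction}) holds for $j+1$ and the decoding error is at most $2^{-j}$.

Now let a frame consist of $n_1$ sites for $W_1$, one marker, and $\lceil2\gamma k/q\rceil$ spare sites. In each $(j+1)$-block, put the $n_j'$ additional channel inputs on spare sites that are not yet occupied, using the same relative positions in every block. There is room, because (\ref{eq:extra}) gives $\sum_jn_j'/N_{j+1}\le2\gamma k/q$.

Let $\Phi_j$ be the channel obtained from $W_j$ by tracing out $FJL$. In passing from $W_j^{\otimes m_j}$ to $W_{j+1}$ we acted only on the registers $F,J,L$. Therefore $(\Phi_j)$ is a layered family. Lemma \ref{lem:layered} gives an exact code of rate at least $k/((1+3\gamma)k/q+2)$. Let $k\to\infty$ and then $\gamma\to0$.
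\end{proof}

\begin{theorem}[Coding theorem: converse]\label{thm:converse}
Every finite-dimensional memoryless channel satisfies $\Qex(\mathcal N)\le\overline Q(\mathcal N)$.
\end{theorem}

\begin{proof}
Take an exact code of period $n$ with $k$ qubits per frame. Let each message register $C_i$ be maximally entangled with a reference $R_i$. The encoder produces a state of the references and the channel inputs. Let $\rho$ be its marginal on $R:=R_1\cdots R_m$ and $A^{nm}$.

By Lemma \ref{lem:exact} there are decoders, each acting on finitely many outputs, after which the state of $RC_1\cdots C_m$ is arbitrarily close to a pure state. Hence the state of $RE^{nm}$ is arbitrarily close to a product. This state does not depend on the decoder, so it is a product. Thus $\rho$ is secret.

Given $\eps>0$, Lemma \ref{lem:exact} and data processing give an integer $l$ with $I(R_0:B^{[-nl,nl]})\ge2k-\eps$. The same holds for all translates. Since the $R_i$ are independent, strong subadditivity yields
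\begin{equation}\label{eq:mutual}
I(R:B^{nm})\ge\sum_{i=1}^mI(R_i:B^{nm})\ge(m-2l)(2k-\eps).
\end{equation}
Subtract $S(R)=mk$, divide by $nm$, and let $m\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{corollary}\label{cor:full}
Let $d=\dim A\ge2$.
\begin{enumerate}
\item If $\es=\mathcal A$, then $\underline Q=\Qex=\overline Q=0$.
\item Always $\Qex\ge\frac12Q-\frac14\log\dim\es$.
\end{enumerate}
In particular, among the channels with $Q>\frac12\log(d^2-1)$, exact transmission at a positive rate is possible if and only if $\es\ne\mathcal A$.
\end{corollary}

\begin{proof}
1) By (\ref{eq:secret}) every secret state is a product, so $\overline Q\le0$. A pure input with trivial $R$ shows $\underline Q\ge0$.

2) Given $\rho_{A^n}$, consider the compact convex set of states that agree with it on $\es^{\otimes n}$. An extreme point of rank $r$ satisfies $r^2\le(\dim\es)^n$. Otherwise some nonzero Hermitian operator on its support would be orthogonal to $\es^{\otimes n}$, and we could perturb in both directions. Write $\rho_{A^n}$ as a finite mixture of extreme points and record the index in a classical system $R$. This state is secret, and $S(A^n|R)\le\frac n2\log\dim\es$. Now use Theorem \ref{thm:direct} and (F3).
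\end{proof}

\section{Exact Capacity of Dephasing and Qubit Channels}\label{sec:deph}

Suppose that the elements of $\es$ commute, and let $\{|x\rangle\}$ be an orthonormal basis that diagonalizes them. The environment then receives $\sum_x\langle x|\rho|x\rangle\sigma_x$ for certain states $\sigma_x$. The outputs $\mathcal N(\proj x)$ have mutually orthogonal supports, and their entropies are $S(\sigma_x)$. For a random input letter $X$ with law $p$, we compute $S(X|E)$ in the state $\sum_xp(x)\proj x\otimes\sigma_x$.

\begin{theorem}\label{thm:deph}
If the elements of $\es$ commute, then
\[\underline Q=\Qex=\overline Q=\sup\frac{S(X^n|E^n)+I(R:X^n)}{2n}.\]
The supremum runs over all $n$ and all secret states of the form $\rho_{RX^n}=\sum_xp(x)\rho_x\otimes\proj x$.
\end{theorem}

\begin{proof}
Tensor powers satisfy the same hypothesis, so we write both estimates for $n=1$.

Let $\rho_{RA}$ be secret, and let $\rho_{RX}$ arise by measuring $A$. By (\ref{eq:secret}) it is secret too. Let $\Pi$ be the pinching of $B$ to the supports of the states $\mathcal N(\proj x)$. The state $\Pi\rho_{RB}$ has mutual information $I(R:X)$. If $G$ purifies $\rho_{RA}$, then
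\begin{align}
I(R:B)-I(R:X)&=S(\rho_{RB}\|\Pi\rho_{RB})-S(\rho_B\|\Pi\rho_B)\label{eq:pinch}\\
&\le S(\Pi\rho_{RGB})-S(\rho_{RGB})\nonumber\\
&=S(X)+\sum_xp(x)S(\sigma_x)-S(E)=S(X|E).\nonumber
\end{align}
The inequality is monotonicity of the relative entropy. The last line uses that the state of $RG$ given $x$ is pure. Since $I(R\rangle B)\le\frac12I(R:B)$, the supremum in the theorem is at least $\overline Q$.

Conversely, let $\rho_{RX}$ be secret and take $m$ copies. The spectrum of $\rho_{\mathbf x}:=\rho_{x_1}\otimes\cdots\otimes\rho_{x_m}$ depends only on the type of $\mathbf x$. So these states have purifications $\phi_{\mathbf x}$ on $R^mG$ whose marginals on $G$ depend only on the type. In particular $I(G:X^m)=O(\log m)$. Form the vector
\[\sum_{\mathbf x}\sqrt{p^{\otimes m}(\mathbf x)}\,|\mathbf x\rangle\otimes\phi_{\mathbf x}.\]
Multiply the vectors $|\mathbf x\rangle$ by independent uniform signs, record the signs in a classical system $R'$, and discard $G$. The resulting state with reference $R'R^m$ is secret, because condition (\ref{eq:secret}) involves only its diagonal blocks. Its marginal on $A^m$ is diagonal with law $p^{\otimes m}$. Hence $S(B^m)-S(E^m)=mS(X|E)$. Moreover $S(R^m|X^m)=S(G|X^m)$, so
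\[-S(A^m|R'R^m)=S(R^m)-S(G)=mI(R:X)-I(G:X^m).\]
Letting $m\to\infty$ shows that the supremum is at most $\underline Q$. Theorems \ref{thm:direct} and \ref{thm:converse} finish the proof.
\end{proof}

\begin{corollary}\label{cor:algebra}
Let $\es$ be spanned by mutually orthogonal projections $P_y$ of ranks $d_y$. Then
\[\Qex=\max_p\Bigl[\tfrac12S(Y|E)+\sum_yp(y)\log d_y\Bigr],\]
where $p$ is the law of $Y$. In particular $\Qex=\frac12Q$ for every channel that multiplies the input entrywise by a positive definite matrix with unit diagonal.
\end{corollary}

\begin{proof}
Write $X=(Y,U)$, where $U$ labels a basis of the range of $P_Y$. The state $\sigma_x$ depends only on $y$, and secrecy means that $R$ is independent of $Y^n$. Thus $I(R:X^n)\le S(X^n|Y^n)$. Also $S(X^n|E^n)\le\sum_iS(Y_i|E_i)+S(X^n|Y^n)$ and $S(X^n|Y^n)\le\sum_i\mathbb E\log d_{Y_i}$. This gives the upper bound.

For the lower bound let $R=(U_y)_y$ consist of independent uniform labels. Take $Y$ independent of $R$ and put $X=(Y,U_Y)$. Then all these inequalities are equalities with $n=1$.

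For the channels in the last assertion, the Kraus operators span the diagonal algebra. So all $d_y=1$, and $Q=\max_pS(Y|E)$ by \cite{ds}.
\end{proof}

\begin{corollary}\label{cor:qubit}
For a channel from a qubit to a qubit,
\[\Qex=\begin{cases}1&\text{if it is unitary},\\ \frac12(1-h_2(p))&\text{if, up to input and output unitaries, it is a phase flip with }0<p<1,\\ 0&\text{otherwise}.\end{cases}\]
\end{corollary}

\begin{proof}
The first two values follow from Corollary \ref{cor:algebra}. For the phase flip, concavity and symmetry show that the uniform law is optimal, and it gives $S(Y|E)=1-h_2(p)$. By Corollary \ref{cor:full} it remains to show that a non-unitary channel with $\es\ne\mathcal A$ is a phase flip.

Some nonzero Hermitian operator is orthogonal to $\es$. It is traceless because $\idn\in\es$. Its eigenvectors $f_\pm$ therefore satisfy $\|Mf_+\|=\|Mf_-\|$ for all $M$ in the span $\mathfrak K$ of the Kraus operators. So $M\mapsto Mf_+$ is injective on $\mathfrak K$. It follows that $\dim\mathfrak K=2$ and that $Mf_-=UMf_+$ for a fixed unitary $U$. If $u_1,u_2$ is an orthonormal eigenbasis of $U$, then $\mathfrak K$ is spanned by two operators $|u_1\rangle\langle v_1|$ and $|u_2\rangle\langle v_2|$. Hence $\es$ is spanned by $\proj{v_1}$ and $\proj{v_2}$, and $\idn\in\es$ forces $v_1\perp v_2$. In these bases the channel multiplies the off-diagonal entries by numbers of modulus less than $1$. After adjusting a phase it is a phase flip.
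\end{proof}

\emph{Example.} Theorem \ref{thm:deph} can sometimes be evaluated when $\es$ is not an algebra. On $\mathbb C^5$ let $Z|x\rangle=e^{2\pi ix/5}|x\rangle$ and $\mathcal N(\rho)=(1-p)\rho+pZ\rho Z^*$, with $0<p<1$. Then
\[\Qex=\tfrac34\log5-\tfrac12h_2(p).\]
Indeed, $S(X^n|E^n)\le n(\log5-h_2(p))$, with equality for uniform $X^n$. For uniform $X^2$, the variable $R=X_1+2X_2 \bmod 5$ is secret, since no nonzero multiple of $(1,2)$ lies in $\{0,\pm1\}^2$. It has $I(R:X^2)=\log5$.

For the matching bound we adapt Lov\'asz's argument for the pentagon \cite{lovasz}. The function
\[f(x):=\frac{\cos(2\pi x/5)+\cos(\pi/5)}{1+\cos(\pi/5)}\]
is nonnegative, with $f(0)=1$ and $\sum_xf(x)=\sqrt5$. All its translates lie in $\es$. Applying (\ref{eq:secret}) to the translates of $f^{\otimes n}$ gives $\rho_{RX^n}\le5^{n/2}\rho_R\otimes\nu$ for a probability distribution $\nu$. So $I(R:X^n)\le\frac n2\log5$.

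\section{Extension to Ergodic Phase Noise}\label{sec:ergodic}

Let $\mu$ be a stationary ergodic measure on $\mathbb F_2^{\zz}$ with entropy rate $h$. On a chain of qubits consider the channel
\[K_\mu(b):=\int Z^e\,b\,Z^e\,\mu(de),\qquad Z^e:=\textstyle\bigotimes_iZ^{e_i}.\]
For mixing Markov $\mu$ this is one of the channels with correlated noise considered in \cite{bb}, and its quantum capacity is $1-h$ \cite{dbf,pv}.

We need two lemmas that deal with the possible failure of ergodicity under powers of the shift. They rest on the following facts from \cite{bkss} about an ergodic state $\varphi$ of entropy rate $s$ on a chain $\mathcal M^{\zz}$ of finite-dimensional $C^*$-algebras. First, there are projections $P_n\in\mathcal M^{[1,n]}$ with $\varphi(P_n)\to1$ and $\frac1n\log\tr P_n\to s$. Second, $\varphi$ is the uniform mixture of at most $n$ states that are ergodic for $T^n$, and $T$ permutes these components cyclically.

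\begin{lemma}\label{lem:typ}
Let $\gamma,\delta>0$. For all large $n$ there is a projection $P\in\mathcal M^{[1,n]}$ with $\tr P\le2^{n(s+\gamma)}$ and $\psi(P)\ge1-\delta$ for every $T^n$-ergodic component $\psi$ of $\varphi$.
\end{lemma}

\begin{proof}
Put $b:=\lceil\alpha n\rceil$ and $P:=\bigvee_{t=0}^{b-1}T^tP_{n-b}$. Then $\tr P\le b\,(\tr\idn_{\mathcal M})^b\tr P_{n-b}$, which gives the trace bound for small $\alpha>0$. Moreover
\[\psi(\idn-P)\le\frac1b\sum_{t=0}^{n-1}\psi(\idn-T^tP_{n-b})=\frac nb\,\varphi(\idn-P_{n-b})\to0.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:sparse}
Let the frames be labelled good or bad by a finite mixture of stationary ergodic processes, in each of which a frame is bad with probability at most $\delta$. Put $\delta_j:=2^{1-j}\delta$. Call a $(j+1)$-block bad if more than $3\delta_jm_j$ of its $j$-blocks are bad. The $m_j$ can be chosen so that a $(j+1)$-block contains more than $3\delta_jm_j-1$ bad $j$-blocks with probability at most $\delta_{j+1}$.
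\end{lemma}

\begin{proof}
Suppose that the labels of the $j$-blocks form a finite mixture of ergodic processes, each with a frequency of bad labels at most $\delta_j$. Call a window of $2m$ consecutive $j$-blocks heavy if more than $3\delta_jm-1$ of them are bad. By the ergodic theorem we can choose $m=m_j$ so that heavy windows have frequency at most $\delta_{j+1}$ in each component.

A $(j+1)$-block with more than $3\delta_jm-1$ bad sub-blocks lies in $m$ heavy windows, and these can be chosen distinct for distinct blocks. So such blocks almost surely have frequency at most $\delta_{j+1}$. This gives the probability bound. An ergodic process has at most $m$ ergodic components under the $m$-th power of the shift, so the hypothesis holds again for $j+1$.
\end{proof}

\begin{theorem}[Ergodic phase noise: direct part]\label{thm:erg-direct}
For every stationary ergodic $\mu$ we have $\Qex(K_\mu)\ge\frac12(1-h)$.
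\end{theorem}

\begin{proof}
Assume $h<1$, and fix small $\gamma,\delta>0$ and a large $n$. Divide a frame of $n$ sites into one marker, $2k$ data sites, and ancillas. Here $2k$ is the largest even number not exceeding $n(1-h-2\gamma-12\delta)-6$.

\emph{Step 1: parity checks.} At level $j$ we declare $r_j$ unused ancillas of each $j$-block to be \emph{pivots}. The data sites and the ancillas that are still unused are called \emph{free}. The checks of level $j$ are
\[y=e|_{\text{new pivots}}+G_j\,e|_{\text{free}},\]
with a binary matrix $G_j$. Pivot positions and $G_j$ are the same in all $j$-blocks. If $G_j$ is uniformly random, two error patterns with different free parts have the same $y$ with probability $2^{-r_j}$. We arrange that in a good $j$-block the checks of levels $\le j$ determine the free part of $e$.

For $j=1$, Lemma \ref{lem:typ} gives a set $\mathcal T\subset\mathbb F_2^n$ of size at most $2^{n(h+\gamma)}$ and probability at least $1-\delta/2$ in each $T^n$-ergodic component. Put $r_1:=\lceil n(h+2\gamma)\rceil$. Call a frame good if its pattern lies in $\mathcal T$ and all patterns in $\mathcal T$ with the same checks have the same free part. For some $G_1$ the second condition fails with $\mu$-probability at most $2^{-n\gamma}$, hence with probability at most $n2^{-n\gamma}$ in each component. So Lemma \ref{lem:sparse} applies and provides the $m_j$.

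In a good $(j+1)$-block, the estimates from level $j$ are wrong in at most $3\delta_jm_j$ sub-blocks. Two patterns compatible with this differ in at most $6\delta_jm_j$ sub-blocks. The number of such differences is less than $2^{r_{j+1}}$ if $r_{j+1}:=m_j+\lfloor6\delta_jnN_{j+1}\rfloor+1$. So some $G_{j+1}$ detects every such difference with nonzero free part. There are enough ancillas, since $\sum_jr_j/N_j\le n(h+2\gamma+12\delta)+4$.

\emph{Step 2: measuring the checks.} On each pair of data qubits choose a new tensor factorization into a \emph{message} qubit and a \emph{mirror} qubit, in which the two physical operators $Z$ become $Z\otimes Z$ and $X\otimes X$. A pattern $v$ on the data sites then applies one and the same Pauli operator $P(v)$ to the message qubits and to the mirror qubits.

Write the check of the pivot $u$ as $y_u=\langle g_u,v\rangle+\langle a_u,w\rangle$, where $w$ is the pattern on the ancillas. Choose a Hermitian Pauli operator $P_u$ on the mirror qubits of the block of $u$ with $P_uP(v)=(-1)^{\langle g_u,v\rangle}P(v)P_u$. Put $c_{uu'}:=1$ if $P_u$ and $P_{u'}$ anticommute, and $c_{uu'}:=0$ otherwise.

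There are finitely supported vectors $z_u$ with $\langle a_{u'},z_u\rangle=\delta_{uu'}$ for all pivots $u,u'$. To see this, let $u$ have level $j$, and consider the set of pivots of levels $\le j$ in its $j$-block. On this set, the vectors $a_{u'}$ of its members form a unitriangular matrix, and all other $a_{u'}$ vanish.

Order the pivots by level and then by position, and define
\[s_u:=P_u\otimes X^{a_u}\prod_{u'<u}\bigl(Z^{z_{u'}}\bigr)^{c_{uu'}}.\]
This is a Hermitian Pauli operator on the mirror qubits and ancillas of the block of $u$. For $u'<u$, exchanging $s_u$ and $s_{u'}$ produces the sign $(-1)^{c_{uu'}}$ once on the mirror qubits and once on the ancillas. So the $s_u$ commute. They are independent because the $a_u$ are linearly independent.

Let $\chi_\omega$ be the state that equals $1$ on the group generated by the $s_u$ and $0$ on all Pauli operators not proportional to an element of this group. It is the weak$^*$ limit of the corresponding states for levels $\le j$, and hence measurable in $\omega$. The encoder chooses $\omega$ and prepares the markers in diagonal states. It puts the mirror qubits and ancillas into the state $\chi_\omega$ and writes the input on the message qubits.

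The receiver locates the $j$-blocks and measures the $s_u$ of levels $\le j$ in those that meet a given finite set $\Lambda$. This does not touch the message qubits, and the results are $(-1)^{y_u}$. If these blocks are good, he finds $v$ on them and undoes $P(v)$. For large $j$ there are at most two such blocks, each bad with probability at most $\delta_j$. By Lemma \ref{lem:exact} the code is exact. Its rate $k/n$ is arbitrarily close to $\frac12(1-h)$.
\end{proof}

\begin{theorem}[Ergodic phase noise: converse]\label{thm:erg-converse}
Let $\mu$ be stationary and ergodic, and suppose that $\mu(\cdot+f)\ll\mu$ for every finitely supported $f$. Then $\Qex(K_\mu)=\frac12(1-h)$.
\end{theorem}

The hypothesis holds, for example, for Markov measures with strictly positive transition probabilities.

\begin{proof}
Take an exact code and define $\rho$ on $RA^N$, $N=nm$, as in the proof of Theorem \ref{thm:converse}. Inequality (\ref{eq:mutual}) holds as before. Choose a sequence of local decoders whose entanglement fidelities $\int F_i(e)\,\mu(de)$ tend to $1$, where $F_i(e)$ is the fidelity for the pattern $e$. By absolute continuity, $\int F_i(e+f)\,\mu(de)\to1$ for each $f$ supported in $[1,N]$.

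Averaging over these $f$ shows that the same decoders succeed if $A^N$ is first measured in the computational basis. As in the proof of Theorem \ref{thm:converse}, the outcome $X^N$ must then be exactly independent of $R$. Identity (\ref{eq:pinch}) gives
\[I(R:B^N)\le S(\rho_{RB^N}\|\Pi\rho_{RB^N})\le N-S(\mu^N),\]
where $\mu^N$ is the marginal on $[1,N]$. The last step is data processing: the two states are the images of $\mu^N$ and of the uniform distribution under $e\mapsto Z^e\rho Z^e$. Together with (\ref{eq:mutual}) this gives $2k/n\le1-h$.
\end{proof}

\section{Exact Transmission of Ergodic Quantum Sources}\label{sec:sources}

We finish with a statement in the form of Kieffer's theorem. There is one source letter per channel use, and the code commutes with the unit shift. Let $\mathcal M$ be the algebra of $d\times d$ matrices.

\begin{theorem}\label{thm:source}
Let $K$ be a finite-dimensional memoryless channel, and let $\varphi$ be an ergodic state on $\mathcal M^{\zz}$ with entropy rate $s<\Qex(K)$. There are u.c.p. maps $\mathcal E:\mathcal A^{\zz}\to\mathcal M^{\zz}$ and $\mathcal D:\mathcal M^{\zz}\to(\mathcal B^{\zz})^{**}$, both commuting with $T$, such that
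\begin{equation}\label{eq:source}
\psi\circ(\mathcal EK)^{**}\circ\mathcal D=\psi
\end{equation}
for every state $\psi$ that is normal in the GNS representation of $\varphi$.
\end{theorem}

The states in (\ref{eq:source}) include all those obtained by conditioning on a reference system. So the correlations of the source with any reference are preserved exactly.

\begin{proof}
\emph{Step 1: visible frames.} Start with an exact code of rate greater than $s$ and merge many of its frames into one. Insert guard sites prepared in the states $\rho_0,\rho_1$ of Section \ref{sec:hier}. Each new frame starts with the pattern $0\,1^b\,0$, and a further $0$ follows every $b-1$ code sites. Every run of $b$ consecutive sites other than $1^b$ then contains a $0$.

The receiver can find the frame boundaries by measuring a long stretch of sites that he does not otherwise use. He selects the $b$ consecutive residues modulo the frame length whose smallest frequency of ones is largest. His error probability tends to $0$ uniformly in the message. With $b$ large, we obtain such codes with arbitrarily large period $n$ and with $k\ge rn$ qubits per frame, for a fixed $r>s$.

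\emph{Step 2: lossless compression.} Divide the source into frames of $n$ sites and put $\ell:=\lceil\log d\rceil$. Take $P$ from Lemma \ref{lem:typ}. The commuting translates of $P$ label the frames as good or bad. An ergodic state induces an ergodic process of labels, so Lemma \ref{lem:sparse} applies. Let $\Pi_j$ be the projection onto the event that a $j$-block is good.

Choose an isometry from a frame to registers $C_1J_1$, with $|C_1|=\lceil n(s+\gamma)\rceil$ and $|J_1|=\ell n$, which maps the range of $P$ into $C_1\otimes|0\rangle$. Inductively choose isometries $J_j^{m_j}\to C_{j+1}J_{j+1}$ with
\[|C_{j+1}|=m_j+\lceil3\delta_j\ell nN_{j+1}\rceil,\qquad |J_{j+1}|=\ell nN_{j+1},\]
which map all basis vectors with at most $3\delta_jm_j$ nonzero entries into $C_{j+1}\otimes|0\rangle$. By induction, $J_j$ is in the state $|0\rangle$ whenever the input lies in the range of $\Pi_j$. On that range, the registers $C_i$ with $i\le j$ therefore allow perfect recovery of the block.

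These registers need $\sum_j|C_j|/N_j\le n(s+\gamma+6\delta\ell)+4$ qubits per frame. This is at most $k-1$ for small $\gamma,\delta$ and large $n$. They define a layered family for the noiseless channel with $k$ qubits per frame, one of which is the marker. Compose the encoder from Lemma \ref{lem:layered} with the code from Step 1. The result $\mathcal E'$ commutes with $T^n$, and we put $\mathcal E:=\frac1n\sum_{t=0}^{n-1}T^{-t}\mathcal E'T^t$.

\emph{Step 3: decoding.} Let $\mathcal D_j$ find the frames, decode the channel code on a long window, locate the $j$-blocks, and decompress the one containing the origin. It puts all other sites into a fixed state. The first three operations can be given total error at most $1/j$ for every input.

Let $a$ and $c$ be local, and let $\psi=\varphi(a^*\,\cdot\,a)$ be a state. With probability tending to $1$ over $t$ and $\omega$, the origin and the supports of $a$ and $c$ lie in a single $(j-1)$-block. In that case let $\Pi_j'\le\Pi_j$ be the projection onto the event that at most $3\delta_{j-1}m_{j-1}-1$ of the other sub-blocks are bad. It commutes with $a$, so by Lemma \ref{lem:sparse}
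\[\psi(\idn-\Pi_j)\le\|a\|^2\varphi(\idn-\Pi_j')\le\|a\|^2\delta_j.\]
The gentle measurement inequality gives $\psi(\mathcal EK\mathcal D_j(c))\to\psi(c)$. Hence every point-weak$^*$ cluster point of $(\mathcal D_j)$ satisfies (\ref{eq:source}) for these $\psi$. It then does so for their norm-closed convex hull, which is the set of normal states. This set is shift invariant, so the fixed point argument of Lemma \ref{lem:exact} yields a solution $\mathcal D$ that commutes with $T$.
\end{proof}

For the noiseless channel, Theorem \ref{thm:source} says that an ergodic quantum source can be compressed without any loss into a chain of $q$-level systems whenever $s<\log q$. This is an analogue of Krieger's theorem, with completely positive maps in place of isomorphisms. For the phase flip it gives zero-error transmission of every ergodic source with $s<\frac12(1-h_2(p))$. We claim no converse for individual sources.

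\end{document}
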